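# Markov Chains for Which the Exchangeably Weighted Bootstrap Is Second-Order Correct

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exchangeable weights can be attached directly to the observations of a Markov chain, without any blocking. We determine the stationary positive Harris chains for which this bootstrap reproduces the characteristic function of the standardized mean of every bounded function. The weights have bounded fourth moments, and their empirical second and third moments stabilize. Correctness to first order is an isometry condition on the transition operator, and it can have an infinite-dimensional family of solutions. Correctness up to $o(n^{-1/2})$ is rigid. Apart from holding, the chain must be independent, or be driven by a walk on the circle with exponential steps, or be a walk on a finite cycle with geometric steps. For Efron's weights, only independent sampling and the exponential walk remain. For the latter, the probabilities of all symmetric events are within $O(1/n)$ of their values under independence, and we find the exact constant. Hence the second-order accuracy of the bootstrap for Studentized *U*-statistics carries over to this chain.

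## 1. Introduction

The *U*-statistic [1] with symmetric kernel $h:E^m\to\mathbb R$ is

$$U_n(h)=\binom nm^{-1}\sum_{j_1<\dots<j_m}h(X_{j_1},\dots,X_{j_m}),$$

and a *U*-process is a family of such statistics. For independent data, their laws can be estimated by Efron's bootstrap [2] or by its exchangeably weighted versions [3,4]; see [5] for degenerate *U*-processes. A main attraction of the bootstrap is that its error can be $o(n^{-1/2})$. This was proved in [6] for means and in [7] for Studentized *U*-statistics. The role of the third moment of the weights is studied in [8,9].

Soukarieh and Bouzebda [10] brought exchangeable weights to *U*-processes of Harris chains. They attach the weights both to regeneration blocks and, in their Equations (15) and (17), to single observations. Their main theorem is stated for the second version, which is, up to normalization,

$$Z_n^*(h)=\binom nm^{-1/2}\sum_{j_1<\dots<j_m}(\xi_{nj_1}-1)\cdots(\xi_{nj_m}-1)\,h(X_{j_1},\dots,X_{j_m}).\tag{1}$$

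The conditional law of (1) does not depend on the order of the observations. On the other hand, the variance and skewness of the weights are free and might compensate for dependence. We therefore ask: *for which Markov chains, and with which weights, is (1) correct, and to what order?*

It has been known since [6] that resampling single observations can fail under dependence. The robustness of that scheme outside the i.i.d. model is discussed in [11,12]. Work on Markov chains has mostly turned to blocks; see [13] and, recently, [14]. The information carried by an unordered sample is studied in [15] for independent variables with different laws. It is studied in [16] for finite continuous-time chains, where the whole law of the occupation times is given. We know of no description of the chains for which (1) is correct, and of no earlier example of a dependent Harris chain for which Efron's bootstrap is second-order correct for all bounded functions.

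This paper answers the question for means, with no assumption on mixing rates or return times. The answer contains the following example. Let $F$ be a continuous distribution function, let $X_0\sim F$, and set

$$X_{j+1}=F^{-1}\big(F(X_j)+\mathcal E_{j+1}/\lambda \bmod 1\big),\tag{2}$$

where the $\mathcal E_j$ are independent standard exponential variables. When $\lambda$ is large, this chain is strongly dependent. Nevertheless, Efron's bootstrap is second-order correct for it. Our main result shows that, up to a change of coordinates and conditionally independent noise, it is the only dependent stationary Harris chain with this property. The result also gives the corresponding list for all weights satisfying our moment assumptions.

Several tools are borrowed: Nagaev's method [17], Stein's exchangeable pairs [18] (see [19] for expansions of permutation statistics by Stein's method), and potential kernels of split chains [20]. Equality of third cumulants turns out to be a Rota–Baxter identity [21]. We solve it with the eigenfunction argument familiar from the theory of discrete spectrum [22].

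Section 2 fixes the setting. Section 3 gives two expansions and the first-order criterion. Section 4 contains the main results, Section 5 applications, and Section 6 concluding remarks. The proofs are in Section 7, except for those of the two expansions, which are in Appendix A.

## 2. Notation and Definitions

### 2.1. Markov Chain

Throughout, $(X_j)_{j\ge0}$ is a **stationary positive Harris recurrent** chain on a standard Borel space $E$. Its kernel is $P$, and its invariant law $\mu$ is not a point mass. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\mu)$, and $L_0^2$ for the centered functions. The kernel of independent sampling is $\Pi f=\mu(f)$. Identities between kernels are identities of operators on $L^2$. By ergodicity, the fixed vectors of $P$ and of its adjoint $P^*$ are constant.

We use the following form of the small set theorem ([23], Theorem 5.2.1). There are $n_0\ge1$, $\eta>0$ and a set $C$ with $\mu(C)>0$ such that

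$$P^{n_0}(x,B)\ge\eta\,\mu(B\cap C)\quad\text{for all }x\in C\text{ and all measurable }B.\tag{3}$$

### 2.2. Exchangeable Weights

Put $m_k=n^{-1}\sum_{j=1}^n(\xi_{nj}-1)^k$. We consider the following assumptions.

**(A1)** The vector $(\xi_{n1},\dots,\xi_{nn})$ is exchangeable and independent of the chain, its sum is $n$, and $\sup_n\mathbb E m_4<\infty$.

**(A2)** $m_2\to c^2$ in probability, where $c>0$.

**(A3)** $\mathbb Em_2=c^2+o(n^{-1/2})$, $\operatorname{Var}(m_2)=o(n^{-1/2})$, and $m_3\to\gamma\in\mathbb R$ in probability.

Negative weights are allowed, so rescaled versions of any scheme are covered. The weights will enter only through

$$\alpha=\frac{1+c^2}2,\qquad\theta=\frac{2\gamma+1-3c^4}{4}.$$

### 2.3. Order of Correctness

Call $f$ *normalized* if it is bounded, $\mu(f)=0$ and $\mu(f^2)=1$. Let $\hat\sigma_n^2$ be the empirical variance of $f(X_1),\dots,f(X_n)$. As in [6], we compare

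$$T_n(f)=\frac1{\sqrt n}\sum_{j=1}^nf(X_j)\qquad\text{and}\qquad T_n^*(f)=\frac{Z_n^*(f)}{\hat\sigma_n},$$

where $T_n^*=0$ if $\hat\sigma_n=0$. Let $\psi_n$ be the characteristic function of $T_n(f)$, and $\psi_n^*$ that of $T_n^*(f)$ given the sample.

**Definition 1.** *The bootstrap is **first-order correct** if $\psi_n(t)-\psi_n^*(t)\to0$ in probability for every normalized $f$ and every $t$. It is **second-order correct** if the same holds for $\sqrt n\,(\psi_n(t)-\psi_n^*(t))$.*

Characteristic functions allow us to treat lattice and nonlattice functions together. The Kolmogorov distance is considered in Theorem 4.

### 2.4. Two Circular Walks

**Definition 2** (Exponential walk). *Let $\lambda>0$, and let $\varphi:E\to[0,1)$ be uniformly distributed under $\mu$. With $\{\cdot\}$ denoting the fractional part, set*

$$W_{\lambda,\varphi}(x,dy)=\frac{\lambda\,e^{-\lambda\{\varphi(y)-\varphi(x)\}}}{1-e^{-\lambda}}\,\mu(dy).$$

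The angle $\varphi(X_j)$ advances by exponential steps of rate $\lambda$. Given the angles, the observations are drawn independently from the conditional laws of $\mu$. The chain (2) is the case $\varphi=F$.

Let $e_k=e^{2\pi\mathrm ik\varphi}$. The operator $W_{\lambda,\varphi}$ multiplies $e_k$ by $\lambda/(\lambda-2\pi\mathrm ik)$, and it vanishes on the orthogonal complement of these functions. Hence, on $L_0^2$,

$$(I-W_{\lambda,\varphi})^{-1}=I+A_{\lambda,\varphi},\qquad A_{\lambda,\varphi}\,e_k=\frac{\mathrm i\lambda}{2\pi k}\,e_k\quad(k\ne0),\tag{4}$$

where $A_{\lambda,\varphi}$ vanishes on the orthogonal complement of $\{e_k:k\neq0\}$.

**Definition 3** (Geometric walk). *For $0\le q<1$, $V_q$ is the kernel on $\mathbb Z/d\mathbb Z$ that adds a step $j\ge1$ with probability $(1-q)q^{j-1}$.*

## 3. Preliminary Results

The expansions below are uniform for $t$ in bounded sets.

**Lemma 1.** *Let $f$ be normalized. Under (A1) and (A2), $\psi_n^*(t)\to e^{-c^2t^2/2}$ almost surely. If (A3) also holds, then almost surely*

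$$\psi_n^*(t)=e^{-c^2t^2/2}\Big(1+\frac{(\mathrm it)^3}{6\sqrt n}\,\gamma\,\mu(f^3)\Big)+o(n^{-1/2}).$$

**Lemma 2.** *Suppose that $P$ has norm less than one on $L_0^2$, and put $Z=\sum_{j\ge1}P^j$ on that space. For normalized $f$,*

$$\psi_n(t)=e^{-\kappa_2t^2/2}\Big(1+\frac{(\mathrm it)^3}{6\sqrt n}\,\kappa_3\Big)+O(n^{-1}),$$

*where $\kappa_2=\|f\|^2+2\langle f,Zf\rangle$ and*

$$\kappa_3=\mu(f^3)+3\langle f^2,Zf+Z^*f\rangle+6\,\mu(f\cdot Zf\cdot Z^*f).$$

We call $A$ a *skew kernel operator* if $Af(x)=\int a(x,y)f(y)\mu(dy)$, where $a$ is real, bounded and antisymmetric, and $A1=0$.

**Theorem 1.** *Under (A1) and (A2), the following are equivalent.*

(i) *The bootstrap is first-order correct.*

(ii) *$(1+c^2)P-c^2I$ is an isometry of $L^2$.*

(iii) *$I-P$ is invertible on $L_0^2$, with inverse $\alpha I+A$ for a skew kernel operator $A$.*

*In that case $P$ has norm less than one on $L_0^2$. Moreover, $c\ge1$ unless $\mu$ has finite support.*

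**Remark 1.** For a reversible chain, (iii) forces $A=0$. Without reversibility there are many solutions. Let $c\ge1$, and let $A$ be any skew kernel operator with $\sup|a|<\alpha/2$. Then

$$P=\Big(1-\frac1\alpha\Big)I+\frac1\alpha\Big(\Pi-\sum_{j\ge1}(-A/\alpha)^j\Big)$$

is a Markov kernel that dominates a positive multiple of $\Pi$ and satisfies (iii).

**Proposition 1.** *Assume (A1)–(A3) and the conditions of Theorem 1. For normalized $f$, almost surely and uniformly for bounded $t$,*

$$\sqrt n\,\big(\psi_n(t)-\psi_n^*(t)\big)\longrightarrow-\frac{(\mathrm it)^3}{3}\,e^{-c^2t^2/2}\Big[\theta\,\mu(f^3)+3\,\mu\big(f(Af)^2\big)\Big].$$

## 4. Second-Order Accuracy of the Weighted Bootstrap

The following rigidity statement is the key step.

**Lemma 3.** *A skew kernel operator $A$ satisfies $\mu(f(Af)^2)=0$ for all bounded centered $f$ if and only if $A=0$ or $A=A_{\lambda,\varphi}$ for some $\lambda,\varphi$ as in Definition 2.*

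We can now state the main result.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $\mu$ is not uniform on two points. The bootstrap is second-order correct if and only if one of the following holds.*

(a) *$\theta=0$ and $P=(1-\alpha^{-1})I+\alpha^{-1}\Pi$.*

(b) *$\theta=0$ and $P=(1-\alpha^{-1})I+\alpha^{-1}W_{\lambda,\varphi}$ for some $\lambda,\varphi$.*

(c) *$0<\theta\le\alpha^2$, $\mu$ is uniform on $d\ge3$ points, and these points can be labelled by $\mathbb Z/d\mathbb Z$ so that*

$$P=(1-b)I+bV_q,\qquad b=\frac1{\alpha+\sqrt\theta},\qquad q=\frac{\alpha-\sqrt\theta}{\alpha+\sqrt\theta}.$$

On a finite space the coefficient of $I$ may be negative, provided that $P$ itself is nonnegative. If $\mu$ is uniform on two points, the bracket in Proposition 1 vanishes identically, so the two orders of correctness coincide.

The exponential walk resembles independent sampling for much more than means. Let

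$$\delta_n=\sup_B\big|\mathbb P\big((X_1,\dots,X_n)\in B\big)-\mu^{\otimes n}(B)\big|,$$

where $B$ ranges over the measurable sets that are invariant under permutations of the coordinates.

**Theorem 3.** *Exactly one of the following holds.*

(a) *$P=\Pi$, and $\delta_n=0$ for all $n$.*

(b) *$P=W_{\lambda,\varphi}$ for some $\lambda,\varphi$, and, with independent standard exponential variables $\mathcal E_k$,*

$$n\,\delta_n\longrightarrow\frac{\lambda^2}{4\pi^2}\,\mathbb E\Big|\sum_{k\ge1}\frac{\mathcal E_k-1}{k^2}\Big|.$$

(c) *$\liminf_n\sqrt n\,\delta_n>0$.*

We next turn to the usual form of second-order accuracy:

$$\sup_x\big|\mathbb P(T_n(f)\le x)-\mathbb P^*(T_n^*(f)\le x)\big|=o_{\mathbb P}(n^{-1/2})\quad\text{for every normalized nonlattice }f.\tag{5}$$

**Theorem 4.** *Suppose that $\mu$ is not carried by two points. Under (A1)–(A3), property (5) implies one of the cases of Theorem 2. For Efron's weights, (5) holds if and only if $P=\Pi$ or $P=W_{\lambda,\varphi}$ for some $\lambda,\varphi$.*

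**Remark 2.** Two rows of $W_{\lambda,\varphi}$ agree only if their angles agree, so this kernel has no accessible atom. For the atomic chains of [10], and in particular on countable spaces, Efron's bootstrap is therefore second-order correct only under independence.

### 4.1. Bootstrap Weights Examples

The four schemes listed in [10] satisfy (A1)–(A3). We take exponential variables in the Bayesian scheme, and $h/(n-h)=c^2+o(n^{-1/2})$ in the jackknife. When $\mu$ is not uniform on two points, Theorem 2 gives the following.

| Scheme | $c^2$ | $\gamma$ | Chains with second-order correctness |
|---|---|---|---|
| Efron | $1$ | $1$ | $\Pi$ and $W_{\lambda,\varphi}$ |
| Bayesian | $1$ | $2$ | case (c) with $b=2-\sqrt2$, $q=3-2\sqrt2$ |
| Hypergeometric, $K\ge2$ | $1-\frac1K$ | $(1-\frac1K)(1-\frac2K)$ | $V_{1-1/K}$ |
| Delete-$h$ jackknife | $c^2$ | $c^4-c^2$ | none if $c^2>\sqrt2-1$ |

One often rescales the weights so that $c=1$, in which case $\theta=(\gamma-1)/2$. Skewness $\gamma=1$ then gives the same list as Efron's scheme. Skewness $1<\gamma\le3$ gives one chain on each cycle of length $d\ge3$, and any other value gives no chain.

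## 5. Applications

Let $H_n$ be a real symmetric statistic, such as the supremum of a centered *U*-process of any order and degeneracy. Let $H_n^*$ be a function of the data and of exchangeable weights that is unchanged when both are permuted together, as is the case for (1). Let $K_n$ be the Kolmogorov distance between the law of $H_n$ and the conditional law of $H_n^*$. Let $K_n^0$ be the same quantity for an i.i.d. sample from $\mu$.

**Corollary 1.** *If $P=W_{\lambda,\varphi}$, there is a constant $C_\lambda$, depending only on $\lambda$, such that for all $n$ and $\varepsilon>0$,*

$$\mathbb P(K_n>\varepsilon+C_\lambda/n)\le\mathbb P(K_n^0>\varepsilon)+C_\lambda/n.$$

**Example 1** (Kendall's tau). Consider a bounded kernel of order two whose first Hoeffding projection is nonlattice. For i.i.d. data, Efron's bootstrap of the jackknife-Studentized *U*-statistic has Kolmogorov error $o(n^{-1/2})$ almost surely [7]. By Corollary 1, the error is $o_{\mathbb P}(n^{-1/2})$ for every exponential walk. This covers Kendall's tau whenever its first projection is nonlattice. Yet the lag-one correlation of $\cos 2\pi\varphi(X_j)$ is $\lambda^2/(\lambda^2+4\pi^2)$, which can be arbitrarily close to one.

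**Example 2** (Tests of symmetry and independence). The test statistics in Examples 1 and 3 of [10] are symmetric in the observations. When they are calibrated with exchangeable weights, their rejection probabilities under $W_{\lambda,\varphi}$ and under i.i.d. sampling from $\mu$ differ by at most $\delta_n=O(1/n)$.

**Example 3** (First order only). On $[0,1)$, take the transition density $1+\cos(2\pi(y-x)-\pi/3)$. Its eigenvalues in the Fourier basis are $1$, $0$ and $\frac12e^{\pm\mathrm i\pi/3}$, so $2P-I$ is unitary. Efron's bootstrap is first-order correct for this chain, but not second-order correct.

## 6. Conclusions

For stationary Harris chains, the variance of the weights determines the symmetric part of $(I-P)^{-1}$ and leaves the antisymmetric part free. The skewness then reduces that part to a one-parameter family at most, up to the choice of a circular coordinate. For Efron's weights the resulting accuracy extends to symmetric statistics and to the Kolmogorov distance. For general weights we have proved sufficiency only for means, in the sense of Definition 1. Nonstationary starts and chains that are not Harris recurrent have not been treated.

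## 7. Mathematical Development

**Proof of Theorem 1.** For $u\in L^2$, put $f=u-Pu$. Then

$$(1+c^2)Pu-c^2u=u-2\alpha f,\qquad\|u\|^2-\|Pu\|^2=2\langle u,f\rangle-\|f\|^2.$$

So (ii) is equivalent to each of the following identities, required for all $u$:

$$\langle u,f\rangle=\alpha\|f\|^2,\qquad\|u\|^2-\|Pu\|^2=c^2\|f\|^2.\tag{6}$$

As in [24], write

$$\sum_{j=1}^nf(X_j)=\sum_{j=1}^n\big(u(X_j)-Pu(X_{j-1})\big)+Pu(X_0)-Pu(X_n).$$

The central limit theorem for stationary ergodic martingale differences gives

$$n^{-1/2}\sum_{j=1}^nf(X_j)\Rightarrow N\big(0,\|u\|^2-\|Pu\|^2\big).\tag{7}$$

By (7) and Lemma 1, (i) implies (6) for bounded $u$, and hence for all $u$. Conversely, (iii) implies (6), and it shows that every centered $f$ has the form $u-Pu$. Thus (iii) implies (i). It remains to deduce (iii) from (ii).

*Step 1: a potential kernel.* Let $R=\sum_{j\ge1}2^{-j}P^j$. For $w\in L^2$, put $u=(I-P/2)^{-1}w$. Then

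$$g:=w-Rw=u-Pu,\qquad w=(u+g)/2.\tag{8}$$

In particular, the fixed vectors of $R$, and hence those of $R^*$, are constant. With $\alpha'=(1+\alpha)/2$, (6) becomes

$$\langle w,w-Rw\rangle=\alpha'\|w-Rw\|^2.\tag{9}$$

Let $s=2^{-n_0}\eta\,\mu(C)\mathbb 1_C$ and $\nu=s/\mu(s)$. By (3), $Qw=Rw-\langle s,w\rangle\nu$ defines a nonnegative kernel, and $Q1=Q^*1=1-s$.

The functions $Q^N1$ decrease to some $\ell$ with $Q\ell=\ell$. Integrating gives $\langle s,\ell\rangle=0$. Then $R\ell=\ell$, so $\ell$ is constant and therefore zero. The same argument applies to $Q^*$. Since $1-Q^N1=\sum_{j<N}Q^js$, the kernel $G=\sum_{j\ge0}Q^j$ satisfies

$$Gs=G^*s=1\quad\text{almost everywhere}.$$

The sets $E_N=\{Q^N1\le1/2\}$ increase to a set of full measure, and

$$G\mathbb 1_{E_N}\le2\sum_{j<N}Q^jGs\le2N.$$

*Step 2: the symmetric part of $G$.* Let $f$ be bounded and vanish outside some $E_N$. Then $w=Gf$ is bounded, $w-Qw=f$, and $\langle s,w\rangle=\mu(f)$. Hence $w-Rw=f-\mu(f)\nu$, and (9) reads

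$$\langle Gf,f\rangle=\alpha'\|f-\mu(f)\nu\|^2+\frac{\mu(f)^2}{\mu(s)}=\alpha'\|f\|^2+\iint r(x,y)f(x)f(y)\,\mu(dx)\mu(dy).$$

Here $r$ is bounded, symmetric and independent of $N$.

Let $\mathsf G(dx,dy)=\mu(dx)G(x,dy)$, let $\mathsf G^{\top}$ be its transpose, and let $\mathsf I$ be the image of $\mu$ on the diagonal. Polarizing and letting $N\to\infty$, we get

$$\mathsf G+\mathsf G^\top=2\alpha'\,\mathsf I+2r\,\mu^{\otimes2}.$$

*Step 3: positivity.* On the diagonal, $\mathsf G=\mathsf G^\top$. Off the diagonal, $0\le\mathsf G\le2r\mu^{\otimes2}$. Therefore $G=\alpha'I+G_0$, where $G_0$ has a bounded kernel with respect to $\mu$.

In particular, $G$ is bounded on $L^2$, and $(I-R)Gf=f$ for every $f\in L_0^2$. By (8), the function $u=2Gf-f=\alpha f+2G_0f$ solves $u-Pu=f$. So $I-P$, which is injective on $L_0^2$, has inverse $\alpha I+A$ there, with $A=2(I-\Pi)G_0(I-\Pi)$. By (6), $\langle Af,f\rangle=0$ for all $f$, so the kernel of $A$ is antisymmetric. This proves (iii).

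For the last assertions, (6) gives $\|Pu\|^2\le(1-c^2\|\alpha I+A\|^{-2})\|u\|^2$ on $L_0^2$. Also,

$$\mu(B)\le\langle\mathbb 1_B,G\mathbb 1_B\rangle\le\alpha'\mu(B)+O(\mu(B)^2).$$

If $\mu$ does not have finite support, $\mu(B)$ can be positive and arbitrarily small. Then $\alpha'\ge1$, that is, $c\ge1$. $\square$

**Proof of Proposition 1.** By Theorem 1, $Z=\beta I+A$ and $Z^*=\beta I-A$, with $\beta=(c^2-1)/2$. Lemma 2 gives $\kappa_2=c^2$ and

$$\kappa_3=(1+6\beta+6\beta^2)\mu(f^3)-6\mu\big(f(Af)^2\big)=\frac{3c^4-1}2\mu(f^3)-6\mu\big(f(Af)^2\big).\tag{10}$$

It remains to subtract the expansion in Lemma 1. $\square$

**Proof of Lemma 3.** Let $A=A_{\lambda,\varphi}$, and let $f$ be bounded and centered. Write $\mathbb E_\mu[f\mid\varphi]=\bar f\circ\varphi$. By (4), $Af=v\circ\varphi$, where $v$ is Lipschitz on the circle and $v'=-\lambda\bar f$. Hence $\mu(f(Af)^2)=-\lambda^{-1}\int_0^1v'v^2=0$.

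Conversely, suppose that the identity holds and that $A\ne0$. Polarization gives, for bounded centered $f,g,h$,

$$\mu(h\,Af\,Ag)+\mu\big((f\,Ag+g\,Af)\,Ah\big)=0.$$

Since $A^*=-A$ and $h$ is arbitrary,

$$Af\cdot Ag-A(f\,Ag+g\,Af)\quad\text{is constant}.\tag{11}$$

By bilinearity, (11) extends to complex functions.

The operator $A$ is compact and skew-adjoint. Write its nonzero eigenvalues as $\mathrm i/\omega$, and call the real number $\omega$ a *frequency*. The corresponding eigenfunctions are centered, and they are bounded because the kernel is bounded. If $e,e'$ have frequencies $\omega,\omega'$, then (11) gives

$$ee'+\mathrm i(\omega+\omega')A(ee')=\mu(ee').\tag{12}$$

We draw three consequences.

1. The conjugate $\bar e$ has frequency $-\omega$. Taking $e'=\bar e$ shows that $|e|$ is constant, and we normalize it to one.
2. If $e$ and $e'$ have the same frequency, then $e\bar e'$ is constant. So every nonzero eigenvalue is simple.
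3. If $\omega+\omega'\ne0$, then $\mu(ee')=0$ by orthogonality. By (12), the nonzero function $ee'$ is an eigenfunction with frequency $\omega+\omega'$.

Thus the frequencies, together with $0$, form a subgroup of $\mathbb R$. Every frequency satisfies $|\omega|\ge1/\|A\|$, so this subgroup is $\omega_0\mathbb Z$ for some $\omega_0>0$.

Write an eigenfunction of frequency $\omega_0$ as $e^{2\pi\mathrm i\varphi}$. For $k\ne0$, its $k$th power spans the eigenspace of frequency $k\omega_0$. These powers are centered, so $\varphi$ is uniform. The spectral theorem now gives $A=A_{\lambda,\varphi}$ with $\lambda=2\pi/\omega_0$. $\square$

**Proof of Theorem 2.** By Theorem 1 and Proposition 1, the bootstrap is second-order correct exactly when $(I-P)^{-1}=\alpha I+A$ for a skew kernel operator satisfying

$$\theta\,\mu(f^3)+3\,\mu\big(f(Af)^2\big)=0\quad\text{for all bounded centered }f.\tag{13}$$

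If $\theta=0$, apply Lemma 3. By (4), we have $\alpha I+A_{\lambda,\varphi}=\alpha(I-W_{\lambda/\alpha,\varphi})^{-1}$, so the solutions are exactly (a) and (b).

Now let $\theta\ne0$, and assume (13). Take $f=\mathbb 1_B-\varepsilon$ with $\varepsilon=\mu(B)$. Then

$$\mu(f^3)=\varepsilon(1-\varepsilon)(1-2\varepsilon),\qquad\big|\mu\big(f(Af)^2\big)\big|\le2\varepsilon^3\sup|a|^2.$$

So $\varepsilon$ cannot be positive and arbitrarily small, and $\mu$ has finite support. We restrict $E$ to that support.

By hypothesis there is a point $x$ with $0<\mu(\{x\})<1/2$. Take $B=\{x\}$. Antisymmetry gives $Af(x)=0$, so $\mu(f(Af)^2)=-\varepsilon\|Af\|^2\le0$. Then (13) forces $\theta>0$.

Put $\tau=\sqrt\theta$. Define an orthogonal operator $S$ on $L^2$ by

$$S1=1,\qquad S(Af+\tau f)=Af-\tau f\quad(f\in L_0^2).$$

Its only fixed vectors are the constants, and $A=\tau(I+S)(I-S)^{-1}$ on $L_0^2$. Moreover,

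$$\mu\big((Af+\tau f)^3\big)-\mu\big((Af-\tau f)^3\big)=2\tau\Big[\theta\mu(f^3)+3\mu\big(f(Af)^2\big)\Big].\tag{14}$$

Since $S$ also preserves first and second moments, (13) says that $\mu((Sv)^3)=\mu(v^3)$ for all $v$. By polarization and orthogonality,

$$\mu(Su\,Sv\,Sw)=\mu(uvw)=\mu\big(S(uv)\,Sw\big),$$

so $S(uv)=Su\,Sv$. An automorphism of the algebra $\mathbb R^E$ is induced by a permutation of $E$. This permutation preserves $\mu$ and has no nonconstant invariant function. It is therefore a single cycle, $\mu$ is uniform, and $d\ge3$.

Label the points so that $Sv(x)=v(x+1)$. Then

$$I-P=(I-S)\big(\alpha(I-S)+\tau(I+S)\big)^{-1}=b\Big(I-(1-q)\sum_{j\ge1}q^{j-1}S^j\Big),\tag{15}$$

with $b$ and $q$ as in the statement and $|q|<1$. The entry $P(x,x+2)=b(1-q)q/(1-q^d)$ is nonnegative, so $q\ge0$. This is (c).

Conversely, in case (c), (15) gives $(I-P)^{-1}=\alpha I+A$ with $A=\tau(I+S)(I-S)^{-1}$, where $S$ is the cyclic shift. This operator is skew, and (14) yields (13). $\square$

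**Proof of Theorem 3.** Suppose first that $P$ is neither $\Pi$ nor an exponential walk. The characteristic functions of $T_n(f)$ under $P$ and under $\Pi$ differ by at most $2\delta_n$.

If $2P-I$ is not an isometry, (7) provides a normalized $f$ whose limiting variance is not one. Then $\liminf\delta_n>0$.

If $2P-I$ is an isometry, Theorem 1 with $c=1$ and Lemma 3 provide a normalized $f$ with $\mu(f(Af)^2)\ne0$. By Lemma 2 and (10), the two characteristic functions at $t=1$ differ by a term of exact order $n^{-1/2}$. So (c) holds in both cases.

Now let $P=W_{\lambda,\varphi}$. The density of the sample with respect to $\mu^{\otimes n}$ depends only on the angles. Hence $\delta_n=\frac12\|L_n-1\|_1$, where $L_n$ is the Lebesgue density of the randomly permuted angles.

Represent the angles as $\Theta+\Gamma_j\bmod1$. Here $\Theta$ is uniform, and the $\Gamma_j$ are the arrival times of an independent Poisson process of rate $\lambda$. Given $\Gamma=\Gamma_{n+1}$, the first $n$ arrivals are the order statistics of uniform variables on $[0,\Gamma]$. Therefore

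$$L_n(y)=\mathbb E\prod_{j=1}^n\big(1+g(y_j)\big),\qquad g=\frac{\mathbb 1_{J}-\{\Gamma\}}{\Gamma},$$

where $J$ is the arc of length $\{\Gamma\}$ that starts at $\Theta$.

The event $\Omega_n=\{\Gamma\ge n/(2\lambda)\}$ fails with exponentially small probability. Its complement contributes at most $2\mathbb P(\Omega_n^c)$ to $\|L_n-1\|_1$. On $\Omega_n$ we have $\int g=0$ and $|g|\le2\lambda/n$. Expand the product by degree in $g$.

The terms of degree one vanish on averaging over $\Theta$. By orthogonality, the terms of degree at least three have squared $L^2$ norm at most

$$\sum_{k\ge3}\binom nk(2\lambda/n)^{2k}=O(n^{-3}).$$

The terms of degree two sum to $n^{-2}\sum_{j<l}h_n(y_j-y_l)$, where $h_n$ is even and centered, with Fourier coefficients

$$\hat h_n(k)=\mathbb E\Big[\mathbb 1_{\Omega_n}\frac{n^2}{\Gamma^2}\,\frac{\sin^2(\pi k\Gamma)}{\pi^2k^2}\Big],\qquad k\ne0.$$

These coefficients are bounded by $4\lambda^2/(\pi k)^2$. They converge to $\lambda^2/(2\pi^2k^2)$, because $n/\Gamma\to\lambda$ and $\mathbb Ee^{2\pi\mathrm ik\Gamma}\to0$. Thus $h_n$ converges in $L^2$ to

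$$h(y)=\lambda^2\sum_{k\ge1}\frac{\cos2\pi ky}{\pi^2k^2}.$$

For every even centered $v$, orthogonality gives

$$\Big\|n^{-1}\sum_{j<l}v(y_j-y_l)\Big\|_2\le\|v\|_2.\tag{16}$$

It follows that $n(L_n-1)=n^{-1}\sum_{j<l}h(y_j-y_l)+o(1)$ in $L^1$. The leading term is $\lambda^2$ times the centered Watson statistic [25].

By the multivariate central limit theorem, the variables

$$\frac1n\sum_{j<l}\cos2\pi k(y_j-y_l)=\frac12\Big(\Big|\frac1{\sqrt n}\sum_je^{2\pi\mathrm iky_j}\Big|^2-1\Big),\qquad k\ge1,$$

converge jointly in law to $(\mathcal E_k-1)/2$. The bound (16) controls the tail of the Fourier series and gives uniform integrability. This proves the limit in (b). The three stated behaviors of $\delta_n$ exclude one another. $\square$

**Proof of Corollary 1.** By exchangeability, the conditional distribution function $F_n^*$ of $H_n^*$ is a symmetric function of the sample. Let $F_n^0$ be the distribution function of $H_n$ under independence. Then $K_n\le\|F_n^*-F_n^0\|_\infty+\delta_n$, and the event $\{\|F_n^*-F_n^0\|_\infty>\varepsilon\}$ is symmetric. Take $C_\lambda=\sup_nn\delta_n$, which is finite by Theorem 3 and depends only on $\lambda$ by its proof. $\square$

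**Proof of Theorem 4.** Let $f,f'$ be bounded, centered and linearly independent. The pairs $(t,t')$ with $|\mu(e^{\mathrm i(tf+t'f')})|=1$ form a subgroup of $\mathbb R^2$. The origin is isolated in it, because the covariance matrix of $(f,f')$ is nonsingular. So this subgroup is countable, and $f+sf'$ is nonlattice for all but countably many $s$.

Assume (5), and let $u$ be bounded and nonconstant. Since $\mu$ is not carried by two points and $I-P$ is injective on $L_0^2$, there is a bounded $u'$ such that $u-Pu$ and $u'-Pu'$ are linearly independent. By (5), (7) and Lemma 1, identity (6) holds at $u+su'$ for all but countably many $s$. By continuity it holds at $u$. Thus the conditions of Theorem 1 are satisfied.

Choose a smooth compactly supported $\chi$ with $\int t^3e^{-c^2t^2/2}\chi(t)\,dt\ne0$. Its Fourier transform has an integrable derivative. Integration by parts and (5) therefore give

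$$\sqrt n\int(\psi_n-\psi_n^*)\,\chi\,dt\to0\quad\text{in probability}$$

for nonlattice $f$. By Proposition 1, (13) holds for these $f$. The same perturbation argument extends it to all bounded centered $f$, and Theorem 2 applies.

For Efron's weights, $\alpha=1$ and $\theta=0$, which gives the stated necessity. Conversely, (5) holds for i.i.d. nonlattice variables with a finite third absolute moment ([6], Theorem 1). Corollary 1 transfers it to $W_{\lambda,\varphi}$. $\square$

## Appendix A

**Proof of Lemma 1.** Let $a_j$ be the values $f(X_j)$, centered at their empirical mean and divided by $\hat\sigma_n$. A bar denotes an average over $j$. By the ergodic theorem, almost surely for all large $n$, the $a_j$ are uniformly bounded, $\bar a=0$ and $\overline{a^2}=1$. Also $\overline{a^3}\to\mu(f^3)$. Constants below depend only on the bound for the $a_j$ and on the range of $t$.

First fix the weights. Let $(Y_j)$ be a uniform random permutation of $(\xi_{nj}-1)$, and put

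$$T=\sqrt n\,\overline{aY},\qquad N=\overline{a^2Y^2}-m_2,\qquad\psi(t)=\mathbb Ee^{\mathrm itT}.$$

The average $\overline{a^kY^l}$ has mean $\overline{a^k}\,m_l$ and variance at most $\overline{a^{2k}}\,m_{2l}/(n-1)$. Since $m_6\le\sqrt n\,m_4^{3/2}$, its standard deviation is $O(m_4^{l/4}n^{-1/4})$ for $k,l\le3$. The average itself is $O(m_4^{l/4})$.

Let $J,J'$ be independent uniform indices. Expanding in monomials, we obtain for homogeneous cubic polynomials $p$

$$\mathbb E\big[p(a_J,a_{J'})\,p(Y_J,Y_{J'})\mid Y\big]=\mathbb Ep(a_J,a_{J'})\;\mathbb Ep(Y_J,Y_{J'})+O_{L^1}(m_4^{3/4}n^{-1/4}).\tag{17}$$

Exchanging $Y_J$ and $Y_{J'}$ decreases $T$ and $N$ by, respectively,

$$D=n^{-1/2}(a_J-a_{J'})(Y_J-Y_{J'}),\qquad\Delta=n^{-1}(a_J^2-a_{J'}^2)(Y_J^2-Y_{J'}^2).$$

The exchange preserves the joint law, fixes $T-D/2$, and reverses the signs of $D$ and $\Delta$. Hence

$$\mathbb E\big[D\,e^{\mathrm it(T-D/2)}\big]=0,\qquad\mathbb E\big[\Delta\,e^{\mathrm it(T-D/2)}\big]=0.\tag{18}$$

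Put $\epsilon_n=(1+m_4)n^{-3/4}$. Direct calculation gives

$$\tfrac n2\mathbb E[D\mid Y]=T,\qquad\tfrac n2\mathbb E[\Delta\mid Y]=N,\qquad\tfrac n2\mathbb E[D^2\mid Y]=2m_2+N+2T^2/n.$$

Applying (17) with $p=(x-y)^3$ and with $p=(x^2-y^2)(x-y)$ gives

$$\tfrac n2\mathbb E[D^3\mid Y]=O_{L^1}(\epsilon_n),\qquad\tfrac n2\mathbb E[\Delta D\mid Y]=\frac{2\,\overline{a^3}\,m_3}{\sqrt n}+O_{L^1}(\epsilon_n).$$

Finally, $n\mathbb ED^4$, $n\mathbb E(|\Delta|D^2)$ and $\mathbb ET^2/n$ are all $O(\epsilon_n)$. Taylor expansion of $e^{-\mathrm itD/2}$ in (18) now yields

$$\mathbb E[Te^{\mathrm itT}]=\mathrm it\,m_2\psi(t)+\frac{\mathrm it}2\,\mathbb E[Ne^{\mathrm itT}]+O(\epsilon_n),\qquad\mathbb E[Ne^{\mathrm itT}]=\frac{\mathrm it\,\overline{a^3}\,m_3}{\sqrt n}\,\psi(t)+O(\epsilon_n).$$

Therefore $\psi'=\Lambda'\psi+O(\epsilon_n)$, where

$$\Lambda(t)=-\frac{m_2t^2}2+\frac{(\mathrm it)^3}{6\sqrt n}\,\overline{a^3}\,m_3.$$

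Since $|e^{\Lambda(t)-\Lambda(s)}|\le1$ for $|s|\le|t|$, integration gives $\psi=e^\Lambda+O(\epsilon_n)$.

Now average over the weights. Use $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{4/3}$ and $|m_3|^{4/3}\le m_4$. By (A1),

$$\psi_n^*(t)=\mathbb Ee^{-m_2t^2/2}+\frac{(\mathrm it)^3}{6\sqrt n}\,\overline{a^3}\;\mathbb E\big[m_3e^{-m_2t^2/2}\big]+O(n^{-2/3}).$$

With (A2), this proves the first assertion. Under (A3), a second-order Taylor expansion around $c^2$ gives $\mathbb Ee^{-m_2t^2/2}=e^{-c^2t^2/2}+o(n^{-1/2})$. The last expectation tends to $\gamma e^{-c^2t^2/2}$, because $m_3$ is uniformly integrable. $\square$

**Proof of Lemma 2.** We follow [17]. Let $S_n=\sum_{j=1}^nf(X_j)$. The operators $P_zv=P(e^{zf}v)$ on $L^2$ are analytic in $z$, and $\mathbb Ee^{zS_n}=\mu(P_z^n1)$. The eigenvalue $1$ of $P$ is simple, and the rest of its spectrum lies in a smaller disc. Analytic perturbation theory gives functions $\ell,v$, analytic near $0$ and vanishing at $0$, and a number $\rho<1$, such that uniformly near $0$

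$$\log\mathbb Ee^{zS_n}=n\ell(z)+v(z)+O(\rho^n).\tag{19}$$

Cauchy's estimates allow us to differentiate (19). Since $\mathbb ES_n=0$ for all $n$, we get $\ell'(0)=v'(0)=0$. Also $\ell^{(k)}(0)=\lim n^{-1}\mathbb ES_n^k$ for $k=2,3$.

The limit for $k=2$ is $\kappa_2$. For $k=3$, the Markov property gives

$$\mathbb E\big[f(X_0)f(X_j)f(X_{j+l})\big]=\mu\big(P^{*j}f\cdot f\cdot P^lf\big),\qquad j,l\ge0,$$

and this decays geometrically in $j+l$. Its multiplicity in $\mathbb ES_n^3$ is $1$, $3$ or $6$, according to whether none, one or both of $j,l$ are positive. Summing gives $\kappa_3$. Substituting $z=\mathrm it/\sqrt n$ in (19) completes the proof. $\square$
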